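# Fair Risk Control at the Cost of One Audit: Near-Optimal Sample Complexity for Generalized Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized multicalibration, or $(s,\mathcal G,\alpha)$-GMC, asks a multi-dimensional predictor to pass every test in a class $\mathcal G$ with tolerance $\alpha$. Zhang, Roth and Zhang (2024) achieve it with $\tilde O(\kappa d/\alpha^4)$ samples, where $d$ measures the complexity of $\mathcal G$ and $\kappa$ collects the constants of a smooth potential. We reduce this to $\tilde O((1+\sqrt\kappa)d/\alpha^2)$ labeled and $\tilde O((1+\kappa)d/\alpha^2)$ unlabeled samples. The dependence on $d$ and $\alpha$ is optimal up to logarithms. The output is deterministic, the potential may be nonconvex, and the tests may form an infinite class that depends on the prediction. The mapping $s$ may also depend on the unknown distribution through moments of any dimension. We give applications to text generation, false negative rate control and robust regression.

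## 1 Introduction

Multi-group fairness is often enforced by a simple loop: find a test on which the predictor is biased, correct the predictor, and repeat. Zhang, Roth and Zhang (2024), henceforth ZRZ, showed that this loop works in great generality. If the bias is measured by the gradient $s$ of a smooth potential, the loop stops after $T=O(\kappa/\alpha^2)$ corrections. Their finite-sample guarantee (their Theorem 2) audits each iterate on new data. One audit takes about $d/\alpha^2$ samples, so the total is $\tilde O(\kappa d/\alpha^4)$.

We show that, for fixed $\kappa$, the whole computation needs only polylogarithmically more data than one audit. Theorem 1 treats finite classes, keeping the update rule of ZRZ and the order of their iteration bound. Theorem 2, the main result, treats infinite classes. It covers, for example, every bounded scalar class with distribution-free uniform convergence at rate $\sqrt{d/m}$. Theorem 3 gives a matching lower bound in $d$ and $\alpha$.

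### 1.1 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). Deng, Dwork and Zhang (2023) replaced the residual by a general scalar mapping, and ZRZ allowed vector-valued functionals. Ye and Li (2026) study the convergence and stopping of such procedures. Reusing data through differential privacy (Dwork et al., 2015; Bassily et al., 2016) replaces the factor $T$ by about $\sqrt T$ for finite classes. This gives rates of order $\alpha^{-3}$, as in Gopalan et al. (2022).

Optimal rates are known for particular mappings. Collina et al. (2026) obtain them for multicalibration with randomized predictors. The closest result is that of Noarov and Roth (2026). For $s=f(x)-y$ with $y\in[0,1]$, they learn a deterministic predictor from $\tilde O(\log|\mathcal G|/\alpha^2)$ samples, and they extend this to finitely covered classes. Okoroafor (2026) extends their rounding analysis to VC classes. That rounding uses confidence intervals for a scalar conditional mean, a structure that general GMC problems lack. Hu, Peale and Reingold (2022) relate the sample complexity of multiaccuracy to the fat-shattering dimension. We know of no earlier $\alpha^{-2}$ bound for deterministic predictors under a general smooth potential.

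Our proof has two parts. The first is a procedure for selecting violated tests. Gribelyuk et al. (2026) answer adaptive statistical queries using a hierarchy of reweighted sample blocks, with corrections becoming rarer toward the top. Our selector has this architecture, for which we claim no novelty. We need, and prove from scratch, a version that searches long lists at logarithmic cost and handles nonlinear functions of vector means. It charges only above-threshold outcomes, as in the sparse vector and target-charging techniques (Cohen and Lyu, 2023), and learns weights by online gradient descent (Zinkevich, 2003).

The second part handles infinite classes. Building covers from unlabeled data is familiar from semi-private learning (Beimel, Nissim and Stemmer, 2013; Alon, Bassily and Moran, 2019). Here the class changes with each update, and rebuilding an accurate cover every time is too expensive. We instead use a two-parameter form of chaining with truncation (compare Ossiander, 1987). It makes the data spent on each update proportional to the decrease in potential that the update guarantees.

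### 1.2 Notation

A sample $z=(x,h,y)\in\mathcal Z$ consists of features, a base model's scores and a label, and has law $\mathcal D$. An unlabeled sample consists of $x\in\mathcal X$ alone. We write $\mathcal D[q]$ for the expectation of $q$ and $S[q]$ for its average over a dataset $S$. Euclidean projection is denoted by $\mathrm{Proj}$. Throughout, $\alpha,\delta\in(0,1/2]$, and $\tilde O$ hides powers of
$$\Lambda_*=\log\frac{d(2+\kappa)}{\alpha\delta}.$$
We make the usual measurability assumptions on function classes.

## 2 Formulation and Algorithm

### 2.1 Generalized Multicalibration

Let $\mathcal F\subseteq\mathbb R^l$ be closed and convex, and let $\mathcal Q$ be the space of square-integrable maps $\mathcal X\to\mathbb R^l$. A *predictor* is an $f\in\mathcal Q$ with values in $\mathcal F$. The mapping $s(f,z,\mathcal D)\in\mathbb R^l$ may depend on the whole function $f$ and on $\mathcal D$. The *violation* of $f$ in a direction $u\in\mathcal Q$ is
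$$V(f,u)=\mathbb E\langle s(f,z,\mathcal D),u(x)\rangle .$$
For a test $g\in\mathcal G$, put $g_f(x)=g(f(x),x)\in\mathbb R^l$, and let $\mathcal G_f=\{g_f:g\in\mathcal G\}$.

**Definition 1** (ZRZ). A predictor $f$ satisfies $(s,\mathcal G,\alpha)$-GMC if $V(f,g_f)\le\alpha$ for all $g\in\mathcal G$.

We start from a predictor $f^{(0)}$ and use the assumptions of ZRZ in the following form.

**Assumptions**

1. A potential $\mathcal L:\mathcal Q\to\mathbb R$ satisfies $\mathcal L(f+u)\le\mathcal L(f)+V(f,u)+\frac K2\mathbb E\|u\|_2^2$ for all $f,u\in\mathcal Q$.
2. $\mathcal L(\mathrm{Proj}_{\mathcal F}f)\le\mathcal L(f)$ for all $f\in\mathcal Q$.
3. $\mathbb E\|g_f\|_2^2\le B$ for all tests $g$ and predictors $f$.
4. $\mathcal L\ge C_l$ everywhere, and $\mathcal L(f^{(0)})\le C_u$.

Set $\kappa=KB(C_u-C_l)$. The learner knows these constants but never evaluates $\mathcal L$.

Because $s$ can depend on $\mathcal D$, a finite-sample theorem must also say how violations relate to data.

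**Definition 2.** A *score* is a pair $(\psi,\Phi)$, where $\psi$ maps $\mathcal Z$ into the unit ball of a Euclidean space of any finite dimension, and $\Phi$ is a real 1-Lipschitz function on that space. Its *value* is $\Phi(\mathcal D[\psi])$. The violation $V(f,u)$ is *scorable* if the learner can construct a score with this value from $f$ and $u$, without data.

If the learner can evaluate $s$ and $|\langle s,u\rangle|\le1$, take $\psi=\langle s,u\rangle$ and $\Phi(t)=t$. Section 3.1 treats the distribution-dependent mapping used by ZRZ. Other constant bounds are absorbed by rescaling $s$, $\mathcal L$ and $\alpha$.

### 2.2 Algorithm and Convergence Results

Convergence rests on the descent step of ZRZ. If $V(f,u)\ge a>0$ and $\mathbb E\|u\|_2^2\le B'$, Assumptions 1 and 2 give
$$\mathcal L\Big(\mathrm{Proj}_{\mathcal F}\big(f-\tfrac{a}{KB'}u\big)\Big)\le\mathcal L(f)-\frac{a^2}{2KB'}.\tag{1}$$

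The following procedure finds such directions while reusing its data. Its inputs are an accuracy $a\in(0,1]$, a failure probability $\delta$, a number of calls $R$ and a list length $N$. Set
$$L=1+\lceil\log_2R\rceil,\quad k_b=2^{L-b},\quad \gamma=\frac a{8L},\quad \Lambda=\log\frac{100RL}{\gamma\delta},\quad \zeta=\frac{\gamma^2}{3N},$$
$$H=\lceil\Lambda/\zeta\rceil,\quad W=RN+5RLH,\quad \beta=\frac{\Lambda+\log W}{\gamma},\quad n=\big\lceil256\Lambda\beta(L\sqrt R+1/\gamma)\big\rceil .$$
Let $\mathrm{coin}(t)$ denote a new coin that lands heads with probability $1/(1+e^{-\beta t})$.

> **Algorithm 1 (Selector).** Draw independent blocks $S_0,\dots,S_L$ of $n$ samples each. Maintain functions $v_1,\dots,v_L:\mathcal Z\to I=[1-\frac1{2L},1+\frac1{2L}]$, initially equal to 1 and kept between calls. Write
> $$w_b=\prod_{b'>b}v_{b'},\qquad E_b[q]=S_b[w_bq],\qquad \Delta_b(q)=E_b[q]-E_{b-1}[q].$$
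> On receiving a list of scores:
>
> 1. Define a random *probe* $q=\|\psi\|_2\,\mathrm{sign}\langle\xi,\psi\rangle$, where $(\psi,\Phi)$ is uniform in the list and $\xi$ is a standard Gaussian vector.
> 2. For each level $b=L,L-1,\dots,1$, repeat the following until $H$ consecutive tails occur. Draw a new probe $q$ and toss $\mathrm{coin}(\Delta_b(q)-2\gamma)$. On heads, set $v_b\leftarrow\mathrm{Proj}_I(v_b+\gamma w_bq/8)$ pointwise, and abort if this is the $k_b$-th head at level $b$ over all calls.
> 3. For each score in turn, toss $\mathrm{coin}(\Phi(E_0[\psi])-2a)$. Return the first score that gets heads, or NONE if there is none.

**Proposition 1.** *Suppose a caller submits at most $R$ nonempty lists of at most $N$ scores each. Each list may depend on earlier replies and on randomness independent of the selector. With probability at least $1-\delta$, Algorithm 1 never aborts, every returned score has value at least $a$, and NONE is returned only when all values in the list are at most $3a$. The number of samples is*
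$$O\Big(\big(a^{-2}+\sqrt R\,a^{-1}\big)\Lambda^4(\log N+\Lambda)\Big).$$

The proof is in Appendix B.1. Each block is reweighted to agree with the next. The total correction needed is controlled by the *square* of the influence of one sample, which lets the correction budget halve from one level to the next.

### 2.3 Finite-Sample Results

For finite $\mathcal G$, run one selector with $a=\alpha/3$ and $R=\lfloor2\kappa/a^2\rfloor+1$. In each of at most $R$ rounds, submit the scores of $V(f,g_f)$ for all $g\in\mathcal G$. If $g$ is returned, set $f\leftarrow\mathrm{Proj}_{\mathcal F}(f-\frac a{KB}g_f)$. If the reply is NONE, output $f$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\mathcal G$ is finite, and every $V(f,g_f)$ is scorable. Let $\Lambda_0=\log\frac{2+\kappa}{\alpha\delta}$. The procedure above uses*
$$O\left(\frac{1+\sqrt\kappa}{\alpha^2}\,\Lambda_0^4\big(\log|\mathcal G|+\Lambda_0\big)\right)$$
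*samples. With probability at least $1-\delta$, it outputs an $(s,\mathcal G,\alpha)$-GMC predictor after at most $18\kappa/\alpha^2$ updates.*

The procedure makes polynomially many score evaluations in $|\mathcal G|$, $\kappa$, $1/\alpha$ and $\log(1/\delta)$. Training is randomized, but the output is a fixed function.

For infinite classes we use a pointwise form of Assumption 3.

**Assumption 3′.** There is a norm $\|\cdot\|$ on $\mathbb R^l$, with dual $\|\cdot\|_*$, such that $\|v\|_2^2\le B\|v\|^2$ for all $v$. For every predictor $f$, we have $\|s\|_*\le1$ and $\|g_f\|\le1$ pointwise, and $V(f,u)$ is scorable whenever $\|u\|\le1$ pointwise.

**Definition 3.** A $\rho$-*cover* of $\mathcal G_f$ on $x_1,\dots,x_m$ is a subset of $\mathcal G_f$ that contains, for each $g\in\mathcal G_f$, a center $g'$ with $\max_t\|g(x_t)-g'(x_t)\|\le\rho$. The class has *covering dimension* at most $d\ge1$ if, for every predictor $f$, every $m$ points and every $\rho\in(0,1]$, there is a $\rho$-cover of size at most
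$$\mathcal N(\rho,m)=\exp\big(d\rho^{-2}\log^2(4m/\rho)\big).$$

This condition concerns one predictor at a time. Appendix A shows that, for fixed $l$, it holds with $d=O(1+d(\mathcal G))$, where $d(\mathcal G)$ is the distribution-free version of the dimension used by ZRZ.

Let $J$ be the least positive integer with $120J2^{-J}\le\alpha$. For a sufficiently large universal constant $C$, set
$$a=\frac\alpha{6J^2},\quad \rho_i=2^{-i},\quad B_j=\frac{(45J)^2B}{4^{j}},\quad M=\frac{2(45J)^2\kappa}{a^2},\quad m_j=4^j\lceil Cd\Lambda_*^2\rceil .$$

Fix a predictor $f$. At *stage* $j\le J$ we draw $m_j$ new unlabeled points. For each *scale* $1\le i\le j$, we take a smallest $(\rho_i/2)$-cover of $\mathcal G_f$ on these points and assign each $g\in\mathcal G_f$ a center $g_{i,j}$.

From these centers we build pieces of $g$. Put $\bar g_{0,j}=0$ and $\bar g_{i,i}=g_{i,i}$. For $j>i\ge1$, put
$$\bar g_{i,j}(x)=\begin{cases}\bar g_{i,j-1}(x)&\text{if }\|\bar g_{i,j-1}(x)-g_{i,j}(x)\|\le2j\rho_i,\\ g_{i,j}(x)&\text{otherwise.}\end{cases}$$
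With $c_{i,i-1}=0$, define for $1\le i\le j$
$$c_{i,j}=(\bar g_{i,j}-\bar g_{i-1,j})\,\mathbf 1\{\|\bar g_{i,j}-\bar g_{i-1,j}\|\le9J\rho_i\},\qquad u_{i,j}=c_{i,j}-c_{i,j-1}.\tag{2}$$
Let $U_{i,j}$ be the finite set of functions $u_{i,j}$ obtained as $g$ ranges over $\mathcal G_f$. Each has norm at most $18J\rho_i$ pointwise.

> **Algorithm 2 (GMC for infinite classes).** For each $i\le J$ with $a_i:=a/(18J\rho_i)\le1$, start an independent selector with accuracy $a_i$. Its other parameters are given in Appendix B.3. Set $f=f^{(0)}$. A *pass* does the following for $j=1,\dots,J$:
>
> 1. Draw the stage-$j$ points and form $U_{1,j},\dots,U_{j,j}$.
> 2. For each $i\le j$ that has a selector, submit to it the scores of $V(f,u/(18J\rho_i))$ for $u\in U_{i,j}$.
> 3. As soon as some $u$ is returned, set $f\leftarrow\mathrm{Proj}_{\mathcal F}(f-\frac a{KB_j}u)$ and record a charge of $4^j$. Abort if the total charge exceeds $M$. Otherwise begin a new pass.
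>
> Output $f$ when a pass finishes with no update. Abort if a selector aborts.

**Theorem 2.** *Suppose Assumptions 1, 2, 3′ and 4 hold and $\mathcal G$ has covering dimension at most $d$. Algorithm 2 uses*
$$\tilde O\left(\frac{(1+\sqrt\kappa)\,d}{\alpha^2}\right)\text{ labeled samples and }\ \tilde O\left(\frac{(1+\kappa)\,d}{\alpha^2}\right)\text{ unlabeled samples.}$$
*With probability at least $1-\delta$, it outputs an $(s,\mathcal G,\alpha)$-GMC predictor after $\tilde O(\kappa/\alpha^2)$ updates, each of which lowers $\mathcal L$. The hidden factors do not depend on $l$.*

The proof is in Appendix B.3 and rests on two cancellations. Stage $j$ costs about $4^jd$ new points, but its pieces have mean square about $4^{-j}$, so a violation there gives $4^j$ times more progress. Lists at scale $i$ have log-size about $4^id$, but their pieces have magnitude about $2^{-i}$, which makes selection cheaper by a factor $4^i$.

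For the lower bound, say that a scalar class $\rho$-*shatters* $x_1,\dots,x_k$ if there are levels $t_i$ such that every $\omega\in\{\pm1\}^k$ has a test $g$ with $\omega_i(g(x_i)-t_i)\ge\rho$ for all $i$. Let $\mathrm{fat}_\rho$ be the largest such $k$. The next result follows from a standard packing argument.

**Theorem 3.** *Let $\mathcal F=[0,1]$, $y\in\{0,1\}$ and $s=f(x)-y$. Let $\mathcal G=-\mathcal G$ consist of tests $g:\mathcal X\to[-1,1]$, and suppose it $\rho$-shatters $k\ge24$ points with $\rho\ge20\alpha$. A learner that achieves $(s,\mathcal G,\alpha)$-GMC with probability $2/3$ under every distribution needs at least $k\rho^2/(2400\alpha^2)$ labeled samples.*

Here the potential $\frac12\mathbb E(f-y)^2$ gives $\kappa\le1/2$. If $d^*=\sup_\rho\rho^2\mathrm{fat}_\rho$ is finite and at least 48, Theorems 2 and 3 and Appendix A give sample complexity $\tilde\Theta(d^*/\alpha^2)$ for each such class and all small enough $\alpha$. Taking $\mathcal G=\{\pm1\}^k$ shows that the factor $\log|\mathcal G|/\alpha^2$ in Theorem 1 is also necessary.

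**Remark (scope).** We do not show that the dependence on $\kappa$ is optimal. Algorithm 2 enumerates covers and is not efficient in general. Our comparison between $d$ and $d(\mathcal G)$ loses a factor depending on $l$. Finally, scorability is more specific than the hypothesis in Appendix A of ZRZ, which simply assumes an accurate plug-in estimate of $s$.

## 3 Applications

### 3.1 De-Biased Text Generation

ZRZ take $\mathcal F$ to be the simplex over a vocabulary and $s=f(x)-\mathcal D[f]$. With $x'$ an independent copy of $x$, the potential is
$$\mathcal L(f)=\tfrac12\mathbb E\|f-\mathcal D[f]\|_2^2=\tfrac14\mathbb E\|f(x)-f(x')\|_2^2 .$$
Assumption 1 holds with $K=1$, Assumption 2 holds because projection is nonexpansive, and we may take $C_u-C_l=1/2$.

For $\|u\|_2\le1$ we have $V(f,u)=\mathcal D[\langle f,u\rangle]-\langle\mathcal D[f],\mathcal D[u]\rangle$. This equals $\Phi(\mathcal D[\psi])$ for
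$$\psi=(\langle f,u\rangle,f,u)/\sqrt3,\qquad\Phi(t,v,w)=\sqrt3\,t-\langle\Pi(\sqrt3v),\Pi(\sqrt3w)\rangle,$$
where $\Pi$ projects onto the unit ball. The function $\Phi$ is 3-Lipschitz, so $s/3$ meets the requirements of Assumption 3′. For tests of Euclidean norm at most 1, Theorem 2 therefore gives $\tilde O(d/\alpha^2)$ samples for any vocabulary size.

The tests of ZRZ multiply a group indicator by the indicator vector of a set of at most $B$ words. The same score applies to two scalars, the group indicator and the predicted mass of the word set. Theorem 1 then gives $\tilde O(\sqrt B\log|\mathcal G|/\alpha^2)$ samples, even for groups defined using the prediction. Their Theorem 2 gives $\tilde O(B\log|\mathcal G|/\alpha^4)$. The $\alpha^{-2}$ figures quoted in their applications correspond to one of its $T$ batches.

### 3.2 False Negative Rate Control

In the segmentation problem of ZRZ, pixel $i$ is selected when $h_i>f(x)$. For a nonzero binary mask $y$ and a target rate $\sigma\in[0,1]$, take
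$$s=1-\sigma-\frac{\sum_iy_i\mathbf 1\{h_i>f(x)\}}{\sum_iy_i},\qquad \mathcal L(f)=\mathbb E\Big[(1-\sigma)f(x)-\frac{\sum_iy_i\min\{f(x),h_i\}}{\sum_iy_i}\Big].$$
Suppose $|h_i|\le A$ and $h_i$ has density at most $K$ given $(x,y)$. Then $\mathbb E[s\mid x]$ is $K$-Lipschitz in $f(x)$, which gives Assumption 1. The integrand is nonincreasing to the left of $\mathcal F=[-A,A]$, nondecreasing to its right, and bounded by $2A$ in absolute value on it. Thus Assumptions 2 and 4 hold, with $\kappa\le4KA$ for tests bounded by 1.

Let $\mathcal G$ be the unit ball of a reproducing kernel Hilbert space on pairs $(f(x),x)$, with kernel bounded by 1. The standard margin bound $\mathrm{fat}_\rho\le\rho^{-2}$ gives $d=O(1)$. A deterministic threshold that passes all these tests can therefore be learned from $\tilde O((1+KA)/\alpha^2)$ samples. With a single pixel, this is a multi-group coverage guarantee.

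### 3.3 Robust Multivariate Regression

Let $\mathcal F=\mathbb R^l$ and $\mathcal L(f)=\mathbb E[1-e^{-\|f(x)-y\|_2^2/2}]$. This potential is nonconvex. Its gradient $s=(f-y)e^{-\|f-y\|_2^2/2}$ has norm at most 1, and the Hessian of the integrand is at most the identity. For tests of Euclidean norm at most 1 we get $\kappa\le1$. Theorem 2 gives $\tilde O(d/\alpha^2)$ samples for every $l$, with no moment assumption on $y$.

## A Discussion of the Covering Dimension

The dimension $d(\mathcal G)$ of ZRZ is a number with the following property. For any fixed $f$ and any fixed $s$ with coordinates bounded by a universal constant, $C_1(d(\mathcal G)+\log(1/\delta))/\alpha^2$ samples estimate all violations within $\alpha$ with probability $1-\delta$. We normalize that bound on $s$ to 1, and call $d(\mathcal G)$ *distribution-free* if the property holds for every distribution.

**Proposition 2.** *For tests of norm at most 1, the covering dimension satisfies the following bounds.*

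1. *If $\mathcal G$ is finite, then $d\le\max\{1,\log|\mathcal G|\}$.*
2. *If the tests are products $c\phi$, with $c$ in a $[-1,1]$-valued class of covering dimension $d_0$ and $\phi$ one of $N$ vector-valued tests of norm at most 1, then $d\le d_0+\log N$.*
3. *If $l=1$ and $\mathrm{fat}_\rho(\mathcal G_f)\le d_0/\rho^2$ for all $f$ and $\rho$, then $d=O(1+d_0)$.*
4. *If $d(\mathcal G)$ is distribution-free and the norm is $\ell_1$, then $d=O(1+d(\mathcal G))$, with a constant depending only on $l$.*

*Proof.* Part 1 is immediate. For part 2, cover the scalar class and multiply the centers by each $\phi$.

For part 3, we use Lemma 3.5 of Alon et al. (1997). It implies that a $[0,1]$-valued class with $\mathrm{fat}_{\rho/4}\le k$ has sup-norm $\rho$-covers on $m$ points of log-size $O((1+k)\log^2(4m/\rho))$. Rescaling the range, and moving centers into the class at the cost of doubling the radius, affect only constants.

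For part 4, suppose one coordinate of $\mathcal G_f$ $\rho$-shatters $k$ points. Let $\mathcal D$ be uniform on them, and let $s$ be the corresponding basis vector. A sample $S$ of size at most $k/2$ misses at least half the points and overweights every point it contains. In this coordinate, choose $g$ high off the sample and low on it, and choose $g'$ with the opposite pattern. Then
$$(\mathcal D-S)[g-g']\ge2\rho\|\mathcal D-S\|_1\ge2\rho .$$
So uniform convergence within $\rho/2$ fails on every such sample, which forces $k=O((1+d(\mathcal G))/\rho^2)$. Apply part 3 to each coordinate at radius $\rho/(2l)$, take the product of the covers, and move the centers into $\mathcal G_f$. ∎

## B Proofs of the Theorems

### B.1 Proof of Proposition 1

**Lemma 1.** *Let $\nu$ be a finite signed measure, let $\psi$ be bounded, and put $q_\xi=\|\psi\|_2\,\mathrm{sign}\langle\xi,\psi\rangle$ for a standard Gaussian $\xi$. Then $\|\nu[\psi]\|_2^2\le\frac\pi2\mathbb E_\xi\,\nu[q_\xi]^2$.*

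*Proof.* Rotation invariance gives the classical identity $\psi=\sqrt{\pi/2}\,\mathbb E_\xi[\xi q_\xi]$. Hence $\langle v,\nu[\psi]\rangle=\sqrt{\pi/2}\,\mathbb E_\xi[\langle v,\xi\rangle\nu[q_\xi]]$ for every unit vector $v$. Apply Cauchy–Schwarz. ∎

**Lemma 2.** *Let $P$ and $P'$ be two laws on the paths of a finite tree of coin tosses. Suppose their log-odds are finite and differ by at most $\epsilon$ at each node. Suppose also that every path has at most $k$ heads at nodes where they differ. For $r=dP'/dP$ and $1\le\lambda\le1/(2\epsilon)$, both $\mathbb E_Pr^\lambda$ and $\mathbb E_Pr^{1-\lambda}$ are at most $e^{k\lambda^2\epsilon^2}$.*

*Proof.* Consider a node with head probability $p$ under $P$ and log-odds difference $t$. The likelihood ratio is multiplied by $e^t/Z$ on heads and by $1/Z$ on tails, where $Z=1+p(e^t-1)$. Bernoulli's inequality, together with $1+x\ge e^{x-x^2}$ for $x\ge-1/2$, gives
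$$Z^\lambda\ge1+p\lambda t\ge1-p+p\,e^{\lambda t-\lambda^2\epsilon^2}.$$
Thus the $\lambda$-th power of the running ratio is a $P$-supermartingale once it is discounted by $e^{-\lambda^2\epsilon^2}$ for each head at a differing node. This proves the first bound. Exchanging $P$ and $P'$ proves the second. ∎

We now prove the proposition. Note that $0<w_b\le e^{1/2}<2$ and $2R\le2^L<4R$. Divide the tosses in step 2 of the algorithm into *streaks*, each ending with a head or with the $H$-th consecutive tail. There are at most $RL+\sum_{b\ge1}k_b\le5RL$ streaks, so at most $W$ coins are tossed in total. Let $\mu$ be the law of a probe in the current call. It is invariant under $q\mapsto-q$.

**Three unlikely events.** Let $\mathcal E_1$ be the event that a coin with argument at most $-\gamma$ lands heads, or a coin with argument at least $\gamma$ lands tails. Then $\mathbb P(\mathcal E_1)\le We^{-\beta\gamma}=e^{-\Lambda}$.

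Let $\mathcal E_2$ be the event that some streak starts with $\mu\{\Delta_b>3\gamma\}>\zeta$ and yet draws $H$ probes with $\Delta_b\le3\gamma$. The weights are fixed during a streak, so $\mathbb P(\mathcal E_2)\le5RLe^{-\Lambda}$.

Let $\mathcal E_3$ be the event that $\mu\{q:|S_L[q]-\mathcal D[q]|>\gamma\}>\zeta$ in some call. Couple the run with one in which all level-$L$ coins are forced to land tails. The modified run never reads $S_L$. Since $k_L=1$, the two runs agree until the real one aborts. Hoeffding's and Markov's inequalities, applied to the modified run, give
$$\mathbb P(\mathcal E_3)\le2R\zeta^{-1}e^{-n\gamma^2/2}\le2e^{-\Lambda}.$$

**Accuracy.** Suppose none of these events occurs and a call reaches step 3. The last streak at level $b$ shows that $\mu\{|\Delta_b|>3\gamma\}\le2\zeta$. This remains true for the rest of the call, because $\Delta_b$ involves only $v_b,\dots,v_L$. Since
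$$E_0[q]-\mathcal D[q]=S_L[q]-\mathcal D[q]-\sum_{b=1}^L\Delta_b(q),$$
the left side has absolute value at most $4L\gamma$ outside a set of $\mu$-measure $3L\zeta$. Its absolute value is always at most 3. For each score in the list, it follows that
$$\mathbb E_\xi\big(E_0[q_\xi]-\mathcal D[q_\xi]\big)^2\le16L^2\gamma^2+27LN\zeta\le25L^2\gamma^2 .$$
Lemma 1 now gives $|\Phi(E_0[\psi])-\Phi(\mathcal D[\psi])|\le7L\gamma$. As $\gamma+7L\gamma\le a$, a score that gets heads has value at least $a$, and a score that gets tails has value at most $3a$.

**The probability of aborting.** Fix $b\ge1$, put $k=k_b$, and let $\mathcal A$ be the event of aborting at level $b$. On $\mathcal A$, let $p_1,\dots,p_k$ be the functions $w_bq$ at the heads of level $b$. Let $v^{(t)}$ be $v_b$ just before its $t$-th update, and put $F=\sum_tp_t$, so that $|F|\le2k$. The sum of the values $\Delta_b(q)$ at these heads is
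$$\Gamma=S_b[F]-S_{b-1}\Big[\sum_tv^{(t)}p_t\Big].$$
We have $\Gamma\ge k\gamma$ outside $\mathcal E_1$, and $\Gamma\ge-4k$ always. Therefore
$$\mathbb E[\mathbf 1_{\mathcal A}\Gamma]\ge k\gamma\,\mathbb P(\mathcal A)-5ke^{-\Lambda}.\tag{3}$$

For an upper bound, put $\eta=\gamma/8$ and $\theta=\min\{1/(2L),\gamma\sqrt k/4\}$. At each $z$, the number $v^*=1+\theta\,\mathrm{sign}F(z)$ lies in $I$, so
$$(v^{(t+1)}-v^*)^2\le(v^{(t)}-v^*)^2+2\eta p_t(v^{(t)}-v^*)+4\eta^2 .$$
Summing over $t$ gives $\sum_t(v^*-v^{(t)})p_t\le\theta^2/(2\eta)+2\eta k\le k\gamma/2$. Hence
$$\Gamma\le S_b[F]-S_{b-1}\big[F+\theta|F|\big]+k\gamma/2.\tag{4}$$

Condition on the caller's randomness and on the random seeds used to draw probes. All lists, probes and weight functions are then determined by the earlier coin outcomes. In particular, $\mathcal A$ and $F$ are functions of the path of outcomes, and the data affect only the probabilities of the paths.

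Let $z$ and $z'$ be the first points of $S_{b-1}$ and $S_b$. Let $P$ be the law of the path given the data, let $P'$ be its law after $z$ and $z'$ are exchanged, and put $r=dP'/dP$. The algorithm is symmetric within each block, and the exchange preserves the law of the data. Thus
$$\mathbb E[\mathbf 1_{\mathcal A}S_b[F]]=\mathbb E[\mathbf 1_{\mathcal A}F(z')]=\mathbb E[\mathbf 1_{\mathcal A}\,rF(z)].$$
The same symmetry lets us replace the $S_{b-1}$-average in (4) by evaluation at $z$ inside the expectation. We obtain
$$\mathbb E[\mathbf 1_{\mathcal A}\Gamma]\le2k\,\mathbb E(|r-1|-\theta)_++\tfrac12k\gamma\,\mathbb P(\mathcal A).\tag{5}$$

At a fixed node, the exchange changes the log-odds by at most $\epsilon=8\beta/n$. It affects only levels $b-1$, $b$ and $b+1$, where level 0 means step 3 and there is no level $L+1$. These levels have at most $2k+k+k/2\le4k$ heads on any path. Put $\lambda=1+2\Lambda/\theta\le4\Lambda/\theta$. Since $k\le2R$, the choice of $n$ gives
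$$\lambda\epsilon\sqrt k\le\frac{32\Lambda\beta}n\max\{2L\sqrt k,\,4/\gamma\}\le\frac12 .$$
By Lemma 2, $\mathbb E_Pr^\lambda$ and $\mathbb E_Pr^{1-\lambda}$ are at most $e$. Using $\log(1+\theta)\ge\theta/2$, we also have
$$(|r-1|-\theta)_+\le r\,\mathbf 1\{r>1+\theta\}+\mathbf 1\{r<1-\theta\}\le e^{-\Lambda}(r^\lambda+r^{1-\lambda}).$$
So $\mathbb E(|r-1|-\theta)_+\le6e^{-\Lambda}$. Combining (3) and (5) yields $\mathbb P(\mathcal A)\le34e^{-\Lambda}/\gamma$.

The total failure probability is at most $(3+5RL+34L/\gamma)e^{-\Lambda}<\delta$. Finally, $L=O(\Lambda)$ and $\log W=O(\log N+\Lambda)$, so $(L+1)n$ has the stated order. ∎

### B.2 Proof of Theorem 1

Work on the event of Proposition 1. By (1), each update lowers $\mathcal L$ by at least $a^2/(2KB)$. Assumption 4 then allows at most $\lfloor2\kappa/a^2\rfloor=R-1\le18\kappa/\alpha^2$ updates. One of the $R$ calls therefore returns NONE, and at that point every violation is at most $3a=\alpha$. The sample bound is that of Proposition 1 with $N=|\mathcal G|$ and $\sqrt R=O(1+\sqrt\kappa/\alpha)$. ∎

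### B.3 Proof of Theorem 2

The first lemma is a standard double-sampling argument.

**Lemma 3.** *Fix $f$ and $\rho,p\in(0,1]$, and draw $m\ge8/p$ independent features. With probability at least $1-2\mathcal N(\rho/8,2m)^22^{-mp/2}$, every pair $g,g'\in\mathcal G_f$ that is within $\rho/2$ at all these points satisfies $\mathcal D\{\|g-g'\|>\rho\}\le p$.*

*Proof.* Draw a second sample of size $m$. If some pair violates the conclusion, Chebyshev's inequality shows that, with probability at least $1/2$, its distance exceeds $\rho$ on at least $mp/2$ of the new points.

Condition on the $m$ unordered pairs formed by corresponding points of the two samples, and take a $(\rho/8)$-cover on all $2m$ points. The centers of the violating pair are more than $3\rho/4$ apart at no point of the first sample and at $mp/2$ or more points of the second. For fixed centers, this has probability at most $2^{-mp/2}$ under independent swaps within the pairs. A union bound over pairs of centers finishes the proof. ∎

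Call the covers of a pass *good* if, at every stage $j$ that it reaches,
$$\mathcal D\{\|g-g_{i,j}\|>\rho_i\}\le4^{i-j}\qquad\text{for all }g\in\mathcal G_f\text{ and }1\le i\le j.\tag{6}$$

**Lemma 4.** *If the covers are good, the pieces (2) of every $g\in\mathcal G_f$ satisfy $\mathbb E\|u_{i,j}\|_2^2\le B_j$. If the pass reaches stage $J$, they also satisfy*
$$\mathbb E\Big\|g-\sum_{1\le i\le j\le J}u_{i,j}\Big\|\le\alpha/2 .$$

*Proof.* Call $x$ *accurate at* $(i,j)$ if $\|g(x)-g_{i,j}(x)\|\le\rho_i$. By construction, $\|\bar g_{i,j}-g_{i,j}\|\le2j\rho_i$ everywhere. If $j>i$ and $x$ is accurate at both $(i,j-1)$ and $(i,j)$, then
$$\|\bar g_{i,j-1}(x)-g_{i,j}(x)\|\le2(j-1)\rho_i+2\rho_i=2j\rho_i,$$
so $\bar g_{i,j}(x)=\bar g_{i,j-1}(x)$. By (6), these two functions differ with probability at most $5\cdot4^{i-j}$.

Apply this at scales $i$ and $i-1$, recalling that $\bar g_{0,j}=0$. It gives $\mathcal D\{u_{i,j}\ne0\}\le\frac{25}4\,4^{i-j}$, and this bound is trivial when $j=i$. Hence
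$$\mathbb E\|u_{i,j}\|_2^2\le B(18J\rho_i)^2\cdot\tfrac{25}4\,4^{i-j}=B_j .$$

For the second claim, the sum of all pieces telescopes to $\sum_{i\le J}c_{i,J}$. Fix $x$. Let $i^*$ be the least $i\ge1$ such that $x$ is not accurate at $(i,J)$, with $i^*=J+1$ if there is none. For $0\le i<i^*$ we have $\|\bar g_{i,J}(x)-g(x)\|\le3J\rho_i$. So the truncation in (2) is inactive at $x$ for $1\le i<i^*$, and
$$\sum_{1\le i<i^*}c_{i,J}(x)=\bar g_{i^*-1,J}(x).$$
The remaining terms have total norm at most $18J\rho_{i^*}$. The error at $x$ is therefore at most $24J\rho_{i^*}$. By (6), its expectation is at most
$$24J\Big(\sum_{i=1}^J2^{-i}4^{i-J}+2^{-J-1}\Big)\le60J2^{-J}\le\alpha/2.\qquad∎$$

We now prove the theorem.

**Resources.** The bounds in this part hold on every run. Minimality of $J$ gives $J=O(\log(1/\alpha))$ and $2^J\le240J/\alpha$. Also $M=\tilde O(\kappa/\alpha^2)$.

Apart from the last pass, each pass that reaches stage $j$ is charged at least $4^j$, and these charges total at most $M$. So at most $1+M4^{-j}$ passes reach stage $j$. The number of unlabeled samples is at most
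$$\sum_{j=1}^J(1+M4^{-j})m_j=\tilde O\big((1+\kappa)d/\alpha^2\big).$$

Selector $i$ is called at most once in each stage $j\ge i$ of a pass, hence at most $R_i=\lceil J+2M4^{-i}\rceil$ times. A piece $u_{i,j}$ is determined by at most $2J$ centers, all at scales $i-1$ and $i$. Its list therefore has size at most $N_i=\lceil\mathcal N(\rho_i/2,m_J)^{2J}\rceil$, and $\log N_i=\tilde O(4^id)$.

Run selector $i$ with parameters $a_i$, $R_i$, $N_i$ and failure probability $\delta/(2J)$. We have
$$1\le a_i^{-1}=\tilde O(2^{-i}/\alpha),\qquad\sqrt{R_i}=\tilde O(1+\sqrt\kappa\,2^{-i}/\alpha).$$
Using $a_i^{-1}\le a_i^{-2}$, Proposition 1 bounds its sample size by
$$\tilde O\Big(4^id\cdot\frac{(1+\sqrt\kappa)4^{-i}}{\alpha^2}\Big).$$
Summing over the at most $J$ selectors gives the labeled bound.

**The success event.** For one selector, the unlabeled points and all randomness of the other selectors count as the caller's independent randomness. So all selectors satisfy the conclusion of Proposition 1 with probability at least $1-\delta/2$.

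Each stage sample is independent of the current predictor. Apply Lemma 3 conditionally on the past, with $\rho=\rho_i$, $m=m_j$ and $p=4^{i-j}$. Here
$$mp\ge C4^id\Lambda_*^2,\qquad\log\mathcal N(\rho_i/8,2m_j)=O\big(4^id(\Lambda_*+\log C)^2\big).$$
For a large enough universal $C$, the failure probability is at most $\delta/(2J(J+M))$. There are at most $J+M$ stage samples, each with at most $J$ scales. Thus all covers are good with probability at least $1-\delta/2$.

**Correctness.** Suppose both events hold. A direction returned at stage $j$ has $V(f,u)\ge a$, and Lemma 4 gives $\mathbb E\|u\|_2^2\le B_j$. By (1), the update lowers $\mathcal L$ by at least
$$\frac{4^ja^2}{2KB(45J)^2}.$$
Assumption 4 shows that the total charge never exceeds $M$. The algorithm therefore does not abort, and it outputs a predictor $f$ after at most $M/4$ updates.

In the last pass, every submitted piece has $V(f,u)\le3a$. Pieces at scales with no selector have $V(f,u)\le18J\rho_i<a$, since $\|s\|_*\le1$. For each $g\in\mathcal G_f$, linearity of $V(f,\cdot)$ and Lemma 4 now give
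$$V(f,g)\le\sum_{i\le j}V(f,u_{i,j})+\mathbb E\Big\|g-\sum_{i\le j}u_{i,j}\Big\|\le3aJ^2+\frac\alpha2=\alpha.\qquad∎$$

### B.4 Proof of Theorem 3

Let $x$ be uniform on the shattered points and put $\epsilon=5\alpha/\rho\le1/4$. For $\omega\in\{\pm1\}^k$, let the label have conditional mean $p_\omega(x_i)=\frac12+\epsilon\omega_i$. Unlabeled samples carry no information about $\omega$.

Suppose $f$ satisfies GMC. Choose tests $g$ and $g'$ realizing the sign pattern of $f-p_\omega$ and its opposite. Since $\mathcal G=-\mathcal G$,
$$2\rho\,\mathbb E|f-p_\omega|\le V(f,g)-V(f,g')\le2\alpha .$$

By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ sign vectors with pairwise Hamming distance at least $k/4$. Their mean functions are at least $\epsilon/2>2\alpha/\rho$ apart in $L_1$. A successful output therefore identifies $\omega$ within this set.

Take $\omega$ uniform in the set. The law of one sample has relative entropy at most $4\epsilon^2$ with respect to the law with unbiased labels. With $m$ labeled samples, Fano's inequality gives
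$$\frac23\cdot\frac k8\le4m\epsilon^2+\log2 .$$
For $k\ge24$, this implies $m\ge k/(96\epsilon^2)=k\rho^2/(2400\alpha^2)$. ∎
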